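# Fair and Risk-Averse Worker Selection from Rankings: The Value of the Runner-Up

Claude

*Autonomous unpublished manuscript*

***Abstract*—A risk-averse crowdsourcing platform values a worker by the mean and variance of the worker's performance, but it often sees only who performed best. In this paper, we ask whether rankings suffice to learn the fair mean-variance policy that numerical rewards would define. We give each worker in the multinomial-logit model its own variance. The platform selects $L$ of $K$ workers in each of $T$ rounds and sees the top $m$. For a crowd of comparable workers and fixed $L$ and $m$, we determine the minimax fairness regret up to constant factors. It is $\Theta(\sqrt{KT})$ as soon as the runner-up is visible. With the winner alone, it is $\Theta(T)$ for $L\le3$ and $\Theta(K^{1/4}T^{3/4}+T^{5/6}+T/K)$ for $L\ge4$. The lower bounds hold for any bounded parameter range, and so does the square-root upper bound when the crowd is large.**

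***Index Terms*—Mobile crowdsourcing, mean-variance bandit, utility-based fairness, preference feedback, minimax regret.**

## I. Introduction

A crowdsourcing platform must learn the quality of its workers while assigning them tasks. It prefers workers who are good on average and stable, and it should give similar workers similar amounts of work. Chen, Cai, and Zhang [1] combine these goals by selecting each worker with probability proportional to a utility of the worker's mean-variance. Their criterion builds on the fairness regret of [2] and its combinatorial version [3].

Two kinds of feedback are studied in [1]. With numerical rewards, risk is the variance of a worker's reward. With rankings, the feedback follows the multinomial-logit (MNL) model, and risk is measured through a Borda score. Sublinear bounds are stated there for every ranking depth $m$.

However, the two settings pursue different targets. MNL rankings arise from Gumbel rewards that all have the *same* variance, so no worker in that model is less stable than another. This raises a question: if workers do differ in stability and the platform sees only rankings, can it still learn the fair policy of the numerical setting?

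Choice models with unequal variances go back to Thurstone [4], and the Gumbel version is due to Bhat [5]. Keane [6] observed that identification from first choices can be fragile, and second choices are used in demand estimation [7]. The closest result is that of Cherapanamjeri et al. [8]. For Gaussian utilities with general covariance, they show that pairwise comparisons do not identify the model, while three-way ranking probabilities do, and they give a near-optimal estimator. Their argument uses complete rankings of triples, which a truncated ranking of a fixed-size set does not supply. Estimation rates from winners are known when the noise law is common to all items [9]. In the MNL model, seeing the top $m$ improves the sample complexity of finding a best item by a factor $m$ [10]. We are not aware of minimax rates for worker-specific variances under truncated rankings.

**Main Contributions.** For comparable workers and $T\ge K>L$, we prove that the minimax fairness regret satisfies

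$$
\mathrm{FR}^*(K,T)\asymp
\begin{cases}
\sqrt{KT}, & m\ge2,\\
T, & m=1,\ L\in\{2,3\},\\
K^{1/4}T^{3/4}+T^{5/6}+T/K, & m=1,\ L\ge4.
\end{cases}
\tag{1}
$$

For $L=2$ we exclude one value of the risk tolerance. No logarithmic factors are hidden. Thus the runner-up changes the exponent of the regret, and later ranks change only the constant.

The third case is the main result. Slow rates and sign ambiguities are familiar in fixed-dimensional models with singular Fisher information [11]. Here the dimension grows with the crowd, and three different obstructions each dominate over a range of horizons. We match all three with one algorithm. We use the classical ideas of minimum-distance estimation [12] and of two-point and hypercube lower bounds [13].

## II. Fair Mean-Variance Bandit with Runner-Up Feedback

In this section, we present the model and treat the case $m\ge2$.

### A. Problem Formulation

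At round $t$, the platform selects a set $S_t\subset[K]$ of $L\ge2$ workers. Worker $i\in S_t$ produces the hidden reward

$$r_{i,t}=\mu_i+\sigma_iZ_{i,t},$$

where the $Z_{i,t}$ are independent Gumbel variables with mean $0$ and variance $1$. The platform sees only the identities of the $m\le L-1$ best workers, in order. When all $\sigma_i$ are equal, this is the MNL feedback of [1].

Rankings do not change under a common increasing affine map of the rewards, so units must be fixed. We take the crowd average of $\mu_i$ to be $0$ and that of $\sigma_i$ to be $1$. Write $z_i=(\mu_i,\sigma_i-1)$.

**Assumption II.1.** The instance $z=(z_i)_{i\in[K]}$ lies in
$$\mathcal Z=\Big\{z\in D^K:\sum_i z_i=0\Big\},$$
where $D\subset\mathbb R\times(-1,\infty)$ is a known compact convex set with $0$ in its interior.

We call $D$ *narrow* if $D\subset[-\eta_0,\eta_0]^2$. The constant $\eta_0>0$ is fixed in the proofs and does not depend on $K$ or $T$. This is what we mean by comparable workers.

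As in [1], the mean-variance of worker $i$ is $w_i=\rho\mu_i-\sigma_i^2$ with risk tolerance $\rho>0$, and the fair policy for a utility function $f$ is

$$p_i^*(z)=\frac{Lf(w_i)}{\sum_jf(w_j)}.$$

**Assumption II.2.** The function $f$ is positive and continuously differentiable, and $f'(-1)\ne0$.

The value $-1$ is the mean-variance at $z_i=0$. The sigmoid utility in [1] satisfies this assumption.

In each round a policy chooses a distribution on $L$-sets, based on the past. Let $p_{i,t}$ be its marginals. The fairness regret and mean-variance regret are

$$
\mathrm{FR}_T=\sum_{t=1}^T\sum_i|p_i^*-p_{i,t}|,\qquad
\mathrm{MR}_T=\sum_{t=1}^T\Big(\sum_i(p_i^*-p_{i,t})w_i\Big)_+ .
$$

Let $\mathrm{FR}^*(K,T)$ be the infimum over policies of $\sup_{z\in\mathcal Z}\mathbb E_z\mathrm{FR}_T$. Unless stated otherwise, implied constants depend only on $L,\rho,f,D$.

### B. Algorithm Description

A fair policy gives every worker probability of order $1/K$. It can therefore select a uniformly random set in a constant fraction of rounds without changing its marginals. Let $R$ be the ratio of the largest to the smallest utility over $D$, and put $\gamma=1/(2R)$.

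**Algorithm 1: Fair selection with a given estimator**

For $t=1,\dots,T$:

1. Compute $\hat z\in\mathcal Z$ from the stored samples. Use $\hat z=0$ if there are fewer than two.
2. With probability $\gamma$, draw a uniformly random ordering $(I_1,\dots,I_K)$ of $[K]$. Select $\{I_1,\dots,I_L\}$, and store the ordering and the feedback as one sample.
3. Otherwise, use dependent rounding [14] to select an $L$-set with marginals $q_i=(p_i^*(\hat z)-\gamma L/K)/(1-\gamma)$.

Dependent rounding realizes any marginals in $[0,1]^K$ that sum to $L$. Hence $p_t=p^*(\hat z)$.

For $m\ge2$ we use the statistics

$$
u_{I_1}\,\mathbb 1\{I_2,\dots,I_L\in G\}\,\mathbb 1\{I_1\text{ is in the top }j\},
\tag{2}
$$

indexed by $u\in\{\pm1\}^K$, $G\subset[K]$ and $j\in\{1,2\}$. The estimator chooses $\hat z\in\mathcal Z$ to minimize the largest gap between their sample means and their expectations under $\hat z$. We call the resulting algorithm MVFR (*Mean-Variance Fair learning with Runner-up feedback*).

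**Theorem II.3.** *Let $m\ge2$ and $T\ge K>L$. For every $D$, we have $\mathrm{FR}^*=\Omega(\sqrt{KT})$. If $D$ is narrow, or if $K$ exceeds a constant $K_0(L,\rho,f,D)$, then both expected regrets of MVFR are $O(\sqrt{KT})$.*

All proofs are in the Appendix. The idea is that a large crowd contains a group of nearly identical workers. Against that group, the frequencies of a worker's first and second places determine both its mean and its variance.

## III. Fair Mean-Variance Bandit with Winner Feedback

In this section, we consider the harder case $m=1$.

### A. Problem Formulation

The model and the regrets are unchanged. Define

$$\beta=\frac{\sqrt6}{\pi}(\log L-1),\qquad y=(-\beta,1).$$

Among identical workers, moving one worker in the direction $y$ has no first-order effect on who wins. For $L\ge3$, this move lowers the worker's mean and raises its variance. Winner feedback thus hides a change that is harmful on both counts.

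**Theorem III.1.** *Let $m=1$ and $T\ge K>L$, and suppose $\rho\beta+2\ne0$. For every $D$,*

$$
\mathrm{FR}^*=
\begin{cases}
\Omega(T),&L\in\{2,3\},\\
\Omega\big(K^{1/4}T^{3/4}+T^{5/6}+T/K\big),&L\ge4.
\end{cases}
$$

The condition on $\rho$ always holds for $L\ge3$. For $L=2$ it excludes only $\rho\approx8.36$.

The three terms have different causes.

- Individual deviations along $y$ appear only at second order. This costs $K^{1/4}T^{3/4}$.
- If the crowd has a steady half and an erratic half, second-order effects do not reveal which is which. Resolving this at third order costs $T^{5/6}$. For $L\le3$ there are pairs of crowds for which it is never resolved.
- A single unusual worker can win exactly as often as everyone else. This costs $T/K$.

**Remark III.2.** If also $f'(-1)>0$, the worst-case mean-variance regret is linear for $L\le3$ as well.

### B. Algorithm Description

Let $L\ge4$. If $K<\max\{2L,1/\eta_0\}$, we use $\hat z=0$. Otherwise put $J_k=I_{L+k}$ for $k\in[L]$. The workers $J_k$ are not selected and serve only to center the statistics.

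For $H\subset[L]$ and vectors $u^k\in[-1,1]^K$, define

$$
\Lambda_H\big(z;(u^k)_{k\in H}\big)=\mathbb E_z\Big[\mathbb 1\{I_1\text{ wins}\}\prod_{k\in H}\big(u^k_{I_k}-u^k_{J_k}\big)\Big].
\tag{3}
$$

Let $\mathcal H=\{\{2\},\{2,3\},\{1,2\}\}$ and $\Gamma(z;u)=\Lambda_{\{2,3,4\}}(z;u,u,u)$. We write $|\cdot|$ for the maximum norm on $\mathbb R^2$, and

$$\|z\|=\frac1K\sum_i|z_i|,\qquad z(u)=\frac1K\sum_iu_iz_i .$$

The same notation applies to vectors in $\mathbb R^K$.

**Algorithm 2: Estimator for winner feedback**

1. Split the samples into two halves of size $n$, discarding one if necessary. Put $\xi=12\sqrt{K/n}$.
2. Let $\mathcal C$ be the set of $z\in\mathcal Z$ for which (3) is within $\xi$ of its first-half sample mean, for all $H\in\mathcal H$ and all $u^k\in\{\pm1\}^K$. If $\mathcal C$ is empty, return $0$.
3. Take any $z^\circ\in\mathcal C$, and choose $u^\circ\in\{\pm1\}^K$ to maximize $|z^\circ(u^\circ)|$.
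4. Let $\hat\Gamma$ be the second-half sample mean corresponding to $\Gamma(\cdot\,;u^\circ)$. Return a point $\hat z\in\mathcal C$ that minimizes $|\Gamma(\hat z;u^\circ)-\hat\Gamma|$.

Step 4 uses a single third-order statistic. This is why the $T^{5/6}$ term carries no factor of $K$. We call Algorithm 1 with this estimator MVFW (*Mean-Variance Fair learning with Winner feedback*).

**Theorem III.3.** *Let $m=1$, $L\ge4$ and $T\ge K>L$, and let $D$ be narrow. Both expected regrets of MVFW are*
$$O\big(K^{1/4}T^{3/4}+T^{5/6}+T/K\big).$$

## IV. Comparison of the Two Feedback Types

The three theorems prove (1). For narrow $D$ and $L\ge4$, the minimax rates are as follows.

| Horizon | Winner only | Winner and runner-up |
|---|---|---|
| $K\le T\le K^3$ | $K^{1/4}T^{3/4}$ | $\sqrt{KT}$ |
| $K^3\le T\le K^6$ | $T^{5/6}$ | $\sqrt{KT}$ |
| $T\ge K^6$ | $T/K$ | $\sqrt{KT}$ |

At long horizons, a larger crowd *reduces* the minimax regret under winner feedback. For $L\le3$ it does not.

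The experiments in [1] use Gaussian rewards. Our proofs use the Gumbel law only through the regularity of its density and through Lemma A.4. Parts (i)–(iii) of that lemma also hold for the Gaussian distribution function $F$ and density $g$, with $\beta\ge0$ equal to the mean of the density proportional to $F^{L-2}g^2$. Theorems II.3 and III.1 therefore hold for Gaussian rewards, for every $\rho>0$.

The results have three limitations. Theorem III.3 is proved only for Gumbel rewards and narrow $D$. We do not track the dependence on $L$. Both estimators involve exponentially many statistics, and we make no claim of computational efficiency.

## V. Conclusion

We determined how well rankings can replace numerical rewards in fair, risk-averse selection among comparable workers. The top two places give square-root regret. Winners of pairs or triples can leave a constant unfairness per round. Winners of larger sets reduce it slowly, to a floor of order $1/K$. A platform that cares about risk should record the runner-up.

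## Appendix

### A. Preliminary Lemmas

Let $F$ and $g$ be the distribution function and density of $Z_{i,t}$. For $v=(v_\mu,v_\sigma)$, write

$$
F_v(x)=F\Big(\frac{x-v_\mu}{1+v_\sigma}\Big),\qquad
v[x]=v_\mu+v_\sigma x,\qquad
\ell(v)=\frac{f'(-1)}{f(-1)}(\rho v_\mu-2v_\sigma).
$$

At parameter $0$, the derivative in direction $v$ of the distribution function is $-g(x)v[x]$, and that of the log-utility is $\ell(v)$.

The reward densities are positive, and their parameter derivatives of every order are locally dominated by integrable functions. So every feedback probability is a smooth, positive function of the selected workers' parameters. On compact sets it is bounded away from zero and has bounded derivatives.

**Lemma A.1.** *Algorithm 1 is well defined if $K\ge(2R-1)L$. For narrow $D$, this holds for every $K>L$. Suppose that, for all $n\ge0$, the estimate from $n$ samples satisfies*
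$$\mathbb E\|\hat z-z\|\le\sum_jC_j(n+1)^{-a_j},\qquad 0\le a_j\le\tfrac12 .$$
*Then both expected regrets are $O(\sum_jC_jT^{1-a_j})$.*

*Proof.* We have $L/(RK)\le p_i^*\le RL/K$. Hence $0\le q_i\le(2R-1)L/K$ and $\sum_iq_i=L$. Taking $\eta_0$ small makes $R\le1+1/(2L)$ for narrow $D$. This proves the first two claims.

The utility is Lipschitz and bounded below on $D$, so
$$\sum_i|p_i^*(\hat z)-p_i^*(z)|\lesssim\|\hat z-z\|.$$
The number $n_t$ of samples before round $t$ is binomial with parameters $(t-1,\gamma)$. Given $n_t$, the samples are i.i.d. Since $\mathbb E(n_t+1)^{-1}\le1/(\gamma t)$, Jensen's inequality gives $\mathbb E(n_t+1)^{-a}\le(\gamma t)^{-a}$ for $0\le a\le1$. Sum over $t$, and use $\mathrm{MR}_T\le\max_i|w_i|\cdot\mathrm{FR}_T$. □

The lower bounds use two standard facts. Fix a policy and two instances, and let $\mathbb P,\tilde{\mathbb P}$ be the laws of the history. Suppose that the feedback probabilities on each set $S$ differ by at most $\Delta_S$. The chain rule and $\mathrm{KL}\le\chi^2$ give

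$$\mathrm{KL}(\mathbb P,\tilde{\mathbb P})\lesssim\mathbb E\sum_t\Delta_{S_t}^2.\tag{4}$$

Integrating the triangle inequality against the common part of the two laws gives

$$\mathbb E|p_{i,t}-p_i^*|+\tilde{\mathbb E}|p_{i,t}-\tilde p_i^*|\ge\big(1-\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\big)|p_i^*-\tilde p_i^*|.\tag{5}$$

**Lemma A.2.** *Fix $v$ with $\ell(v)\ne0$, and $k\in\{1,2\}$. Suppose that, whenever the selected parameters lie in $\{0,\pm\varepsilon v\}$, each feedback probability is within $O(\varepsilon^k)$ of its value for identical workers. Then $\mathrm{FR}^*\gtrsim T(K/T)^{1/(2k)}$ for $T\ge K$.*

*Proof.* For $\omega\in\{\pm1\}^{\lfloor K/2\rfloor}$, put $z_{2j}=-z_{2j-1}=\omega_j\varepsilon v$. Give any remaining worker parameter $0$.

Flipping $\omega_j$ exchanges the fair probabilities of pair $j$. For small $\varepsilon$ these differ by $\Omega(\varepsilon/K)$. The flip affects the feedback only on sets that meet pair $j$, and each set meets at most $L$ pairs. By (4), the divergence caused by a flip, averaged over $j$ and $\omega$, is $O(T\varepsilon^{2k}/K)$.

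Take $\varepsilon=c(K/T)^{1/(2k)}$ with $c$ small. By the Pinsker and Jensen inequalities, the average total variation is at most $1/2$. Summing (5) over $i=2j$ and over $t$, and averaging over $\omega$, gives regret $\Omega(T\varepsilon)$. □

### B. Proof of Theorem II.3

**Part 1: Lower bound.** Apply Lemma A.2 with $v=(1,0)$ and $k=1$.

**Part 2: Upper bound.** Let $d_2(z,\tilde z)$ be the largest difference between the expectations of a statistic (2) under $z$ and $\tilde z$.

**Lemma A.3.** *If $D$ is narrow or $K$ is sufficiently large, then $\|z-\tilde z\|\lesssim d_2(z,\tilde z)$ on $\mathcal Z$.*

*Proof.* Let $V(v_1,\dots,v_L)\in\mathbb R^2$ list the probabilities that the first of $L$ workers wins and that it is in the top two. Put $V_0(v)=V(v,0,\dots,0)$. Note that $L\ge3$.

*Step 1: one worker against identical opponents.* If $X\sim F_v$, the coordinates of $V_0(v)$ are
$$\mathbb EF(X)^{L-1}\qquad\text{and}\qquad(L-1)\,\mathbb EF(X)^{L-2}-(L-2)\,\mathbb EF(X)^{L-1}.$$
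After integration by parts, $V_0(v)$ is an invertible affine image of
$$\Big(\int F_vF^{L-2}\,dF,\ \int F_vF^{L-3}\,dF\Big).$$

A function with the sign of a nonzero affine function cannot integrate to zero against both weights. This is clear if its sign is constant. If its sign changes at $x_0$, integrate it against $(F-F(x_0))F^{L-3}dF$.

For $v\ne\tilde v$, the difference $F_v-F_{\tilde v}$ is such a function. So is the derivative of $F_v$ in any nonzero direction. Thus $V_0$ is injective and has an invertible Jacobian everywhere. On each compact convex set, it follows that
$$|V_0(v)-V_0(\tilde v)|\gtrsim|v-\tilde v|.\tag{6}$$

*Step 2: a reference group.* Fix a small constant $\varepsilon$, and cover $D\times D$ by $N$ cells of diameter at most $\varepsilon$. Some cell contains $(z_i,\tilde z_i)$ for all $i$ in a group $G$ of size at least $K/N$. Assume $K\ge NL$, so that $|G|\ge L$.

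Change units in each instance separately, so that its parameters average to $0$ over $G$. Call the results $x$ and $\tilde x$. The feedback laws are unchanged. All new parameters lie in a compact convex set $D'\subset\mathbb R\times(-1,\infty)$ that depends only on $D$, and those in $G$ are $O(\varepsilon)$. Put $e=x-\tilde x$, and let $\bar e$ be the average of $|e_i|$ over $G$.

Let $\Psi_i(x)$ be the average of $V$ for worker $i$ against $L-1$ distinct uniformly chosen opponents from $G\setminus\{i\}$. Given $I_1=i$, the event $I_2,\dots,I_L\in G$ has probability at least $(NL)^{-(L-1)}$. Choosing the signs in (2) therefore gives
$$\frac1K\sum_i|\Psi_i(x)-\Psi_i(\tilde x)|\lesssim d_2(z,\tilde z).\tag{7}$$

*Step 3: workers in the group.* Let $B$ be the Jacobian of $V_0$ at $0$. Since $V(v,\dots,v)$ is constant, the Jacobian of $V$ at $0$ in each opponent's parameter is $-B/(L-1)$. Using $\sum_{i\in G}e_i=0$, we obtain for $i\in G$
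$$\Psi_i(x)-\Psi_i(\tilde x)=\frac{|G|}{|G|-1}Be_i+O\big(\varepsilon(|e_i|+\bar e)\big).$$
The constant in the error does not depend on $\varepsilon$ or $N$. For small $\varepsilon$, average the norms over $G$ and apply (7). This gives $\bar e\lesssim d_2$.

*Step 4: the other workers.* On $D'$, averaging $V(v,\cdot)$ over opponents from $G$ gives $V_0(v)$ plus a function of $v$ with Lipschitz constant $O(\varepsilon)$. For small $\varepsilon$ and $i\notin G$, inequality (6) yields
$$|e_i|\lesssim|\Psi_i(x)-\Psi_i(\tilde x)|+\bar e.$$
Hence $\|e\|\lesssim d_2$. We recover $z$ from $x$ by the map
$$(\mu_i,\sigma_i)\mapsto\big((\mu_i-\bar\mu)/\bar\sigma,\ \sigma_i/\bar\sigma\big),$$
where the bars denote crowd averages. This map is Lipschitz in $\|\cdot\|$, uniformly in $K$. The claim follows for large $K$.

For narrow $D$, choose $\varepsilon$ as for $[-\frac12,\frac12]^2$ and take $\eta_0\le\varepsilon/2$. Then $N=1$, and $K>L$ suffices. □

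There are $2\cdot4^K$ statistics (2), each bounded by $1$. By the maximal form of Hoeffding's inequality, their largest sampling error from $n$ samples has expectation $O(\sqrt{K/n})$. By the choice of $\hat z$, the distance $d_2(z,\hat z)$ is at most twice that error. Lemmas A.3 and A.1 complete the proof of Theorem II.3. □

### C. Proof of Theorem III.1

Let
$$W(v_1,\dots,v_L)=\int\prod_{k=2}^LF_{v_k}\,dF_{v_1}$$
be the probability that the first worker wins. For $H\subset[L]$, let $W_H$ be the multilinear form obtained by differentiating $W$ at $0$ once in each argument in $H$. For $1\le k\le L-1$, put $A_k=W_{\{2,\dots,k+1\}}$. Then

$$A_k(v_1,\dots,v_k)=(-1)^k\int F^{L-1-k}g^{k+1}\prod_{j=1}^kv_j[x]\,dx.\tag{8}$$

**Lemma A.4.**

*(i) The kernel of $A_1$ is spanned by $y$.*

*(ii) For $L\ge3$, the form $A_2$ is positive definite.*

*(iii) The form $W_{\{1,2\}}(v,\tilde v)-W_{\{1,2\}}(\tilde v,v)$ is a nonzero multiple of $\det(v,\tilde v)$.*

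*(iv) For $L\ge4$, the form $A_3(y,\cdot,\cdot)$ is positive definite.*

*Proof.* Part (ii) follows from (8). For (iii), we have $W_{\{1,2\}}(v,\tilde v)=\int F^{L-2}g\,\tilde v[x]\,d(g\,v[x])$. The difference in (iii) therefore equals
$$(\tilde v_\mu v_\sigma-v_\mu\tilde v_\sigma)\int F^{L-2}g^2\,dx.$$

For (i) and (iv), substitute $s=-L\log F(x)$. The weight in (8) becomes a positive multiple of $s^ke^{-s}ds$. Moreover,
$$y[x]=-\frac{\sqrt6}{\pi}\,Y,\qquad Y=\log s-\psi(2),$$
where $\psi$ is the digamma function. If $s$ has the gamma law of shape $2$, then $\mathbb EY=0$. Since $A_1\ne0$, this proves (i).

If $s$ has the gamma law of shape $4$, the first three cumulants of $Y$ are
$$\kappa_1=\frac56,\qquad\kappa_2=\frac{\pi^2}6-\frac{49}{36}\in(0.28,\,0.29),\qquad\kappa_3=-2\sum_{j\ge4}j^{-3}>-0.09.$$
In the basis $1,Y$ of affine functions, $A_3(y,\cdot,\cdot)$ is a positive multiple of
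$$\begin{pmatrix}\mathbb EY&\mathbb EY^2\\ \mathbb EY^2&\mathbb EY^3\end{pmatrix}.$$
The first entry is positive, and the determinant is
$$\kappa_1^2\kappa_2+\kappa_1\kappa_3-\kappa_2^2>0.194-0.075-0.085>0.$$
This proves (iv). □

The hypothesis $\rho\beta+2\ne0$ says that $\ell(y)\ne0$.

**Part 1: The term $K^{1/4}T^{3/4}$.** The derivative of $W$ at $0$ is $A_1$ in each opponent's parameter. Since $W(v,\dots,v)=1/L$, it is $-(L-1)A_1$ in the first parameter. All these derivatives vanish on $y$. Apply Lemma A.2 with $v=y$ and $k=2$.

**Part 2: The remaining terms.** Give $n\le K/2$ marked workers the parameter $v$, and give the others $0$. Put $\phi=n/K$. After normalization, the two parameters become
$$\frac{(1-\phi)v}{1+\phi v_\sigma}\qquad\text{and}\qquad\frac{-\phi v}{1+\phi v_\sigma}.$$
For small $v$ this is an instance in $\mathcal Z$. The total fair probability of the marked workers is
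$$L\phi\,\big[1+(1-\phi)\ell(v)+o(|v|)\big],\tag{9}$$
uniformly in $\phi$.

In a set with $j\le L-1$ marked workers, a given unmarked worker wins with probability
$$\int F^{L-1-j}F_v^j\,dF=\sum_{k=0}^j\binom jkM_k(v),\qquad M_k(v)=\int F^{L-1-k}(F_v-F)^k\,dF.$$
By symmetry, these numbers determine all feedback laws. Thus the feedback depends on $v$ only through $M_k(v)$ for $1\le k\le\min\{n,L-1\}$. Each $M_k$ is smooth, with
$$M_k(v)=A_k(v,\dots,v)+O(|v|^{k+1}).$$

By the implicit function theorem, $M_1$ vanishes on a smooth curve $v(\varepsilon)=\varepsilon y+O(\varepsilon^2)$. For $L\ge3$,
$$M_2(v(\varepsilon))=A_2(y,y)\varepsilon^2+O(\varepsilon^3),\qquad A_2(y,y)>0.$$
For each small $\varepsilon>0$, the intermediate value theorem gives $\varepsilon'\in[-2\varepsilon,-\varepsilon/2]$ with $M_2(v(\varepsilon'))=M_2(v(\varepsilon))$. For $L=2$, take $\varepsilon'=-\varepsilon$.

Compare the instances built from $v(\varepsilon)$ and $v(\varepsilon')$. By (9), their fair policies are $\Omega(\varepsilon n/K)$ apart in the $1$-norm. Their feedback laws differ only through the $M_k$ with $3\le k\le\min\{n,L-1\}$, and these are $O(\varepsilon^3)$. We apply (5) in three ways.

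- For $L\le3$, take $n=\lfloor K/2\rfloor$ and a small constant $\varepsilon$. The feedback laws coincide, which gives $\Omega(T)$.
- For $L\ge4$, take $n=1$ and a small constant $\varepsilon$. The feedback laws coincide, which gives $\Omega(T/K)$.
- For $L\ge4$, take $n=\lfloor K/2\rfloor$ and $\varepsilon=cT^{-1/6}$. For small $c$, (4) and Pinsker's inequality give $\mathrm{TV}\le1/2$. This gives $\Omega(T^{5/6})$.

This completes the proof of Theorem III.1. □

To prove Remark III.2, use the first pair of instances. The marked workers have higher mean-variance by $\Omega(\varepsilon)$ in one instance, and lower mean-variance by $\Omega(\varepsilon)$ in the other. Let $x_+$ and $x_-$ be their respective fair totals. If $f'(-1)>0$, then (9) gives $x_+-x_-\gtrsim\varepsilon$. Suppose the policy gives them total probability $x$ in some round. The two mean-variance regrets of that round sum to at least a constant times
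$$\varepsilon\big[(x_+-x)_++(x-x_-)_+\big]\gtrsim\varepsilon^2.$$
The histories have the same law in both instances, so one of the two regrets is linear.

### D. Proof of Theorem III.3

In Lemmas A.5 and A.6, we assume $D\subset[-\eta,\eta]^2$, $\eta\le\frac12$ and $K\ge\max\{2L,1/\eta\}$. Their implied constants depend only on $L$. For $z,\tilde z\in\mathcal Z$, write
$$\delta=\|z-\tilde z\|,\qquad h=\|z\|+\|\tilde z\|+1/K.$$

**Part 1: Expansion of the statistics.**

**Lemma A.5.** *For $|H|=k\ge1$ and all $u^j\in[-1,1]^K$,*
$$\Lambda_H(z;(u^j))-\Lambda_H(\tilde z;(u^j))=W_H\big((z(u^j))_{j\in H}\big)-W_H\big((\tilde z(u^j))_{j\in H}\big)+O(\eta\delta h^{k-1}).$$

*Proof.* Write $\Delta_jz=z_{I_j}-z_{J_j}$ and $U=\prod_{j\in H}\frac12(u^j_{I_j}-u^j_{J_j})$. Then $|U|\le1$.

Exchanging $I_j$ and $J_j$ preserves the law of the indices and changes the sign of $U$. Average (3) over all exchanges with $j\in H$, and apply the fundamental theorem of calculus in each argument. This gives
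$$\Lambda_H(z;(u^j))=\mathbb E\big[U\cdot(W_H+E_z)\big((\Delta_jz)_{j\in H}\big)\big].$$
Here $W_H+E_z$ is the mixed derivative of $W$, averaged over the segments from $z_{J_j}$ to $z_{I_j}$ for $j\in H$. The arguments $j\notin H$ are held at $z_{I_j}$.

Put $e_i=|z_i-\tilde z_i|$ and $b_i=|z_i|+|\tilde z_i|\le2\eta$. By smoothness, $E_z=O(\eta)$. Also $E_z-E_{\tilde z}=O(\sum_ie_i)$, where the sum runs over the $2L$ sampled workers.

Call $e_{i_1}b_{i_2}\cdots b_{i_k}$ a *monomial* if its indices come from $k$ different sampled positions. With independent uniform indices, its expectation is at most $\delta h^{k-1}$. With distinct indices, the bound grows by a factor of at most $2^k$.

The contribution of $E$ to the difference is
$$\big[E_z(\Delta z)-E_z(\Delta\tilde z)\big]+(E_z-E_{\tilde z})(\Delta\tilde z).$$
Both parts are bounded by $O(\eta)$ times a sum of $O(1)$ monomials. For the first part, telescope over the arguments. For the second, in each term bound one factor $|\Delta_j\tilde z|$ by $2\eta$, choosing the factor that shares a position with $e_i$ if there is one. This contribution is therefore $O(\eta\delta h^{k-1})$.

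It remains to evaluate $\mathbb EQ$, where $Q=U\,[W_H(\Delta z)-W_H(\Delta\tilde z)]$. For independent uniform $I,J$, the constraint $\sum_iz_i=0$ gives
$$\tfrac12\,\mathbb E(u_I-u_J)(z_I-z_J)=z(u).$$
So with independent indices, $\mathbb EQ$ is exactly the claimed main term.

The true law is the independent law conditioned on the $2k$ indices being distinct. That event has probability $1-O(1/K)$, bounded away from zero. Now $|Q|$ is at most a constant times a sum of $O(1)$ monomials. Consider one monomial on the event that two given positions coincide. If both positions occur in it, its expectation on this event is at most $2\eta\delta h^{k-2}/K$. Otherwise it is at most $\delta h^{k-1}/K$. The normalizing factor contributes another $O(\delta h^{k-1}/K)$. Since $1/K\le\min\{h,\eta\}$, all these errors are $O(\eta\delta h^{k-1})$. □

**Part 2: Separation by one cubic statistic.** Let $d_1(z,\tilde z)$ be the largest value of $|\Lambda_H(z;\cdot)-\Lambda_H(\tilde z;\cdot)|$ over $H\in\mathcal H$ and $u^j\in[-1,1]^K$. By multilinearity, it is attained at sign vectors.

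**Lemma A.6.** *Let $\eta$ be sufficiently small in terms of $L$. Suppose that $z,\tilde z,z^\circ\in\mathcal Z$ and $u^\circ\in[-1,1]^K$ satisfy*
$$\delta\ge1/K,\qquad d_1(z,\tilde z)\le\eta\delta^2,\qquad d_1(z,z^\circ)\le\eta\delta^2,\qquad|z^\circ(u^\circ)|\ge\tfrac12\|z^\circ\|.$$
*Then $|\Gamma(z;u^\circ)-\Gamma(\tilde z;u^\circ)|\gtrsim\delta^3$.*

*Proof.* We have $\delta\le1$ and $\delta\le h\le2(\|z\|+\|\tilde z\|)$. Fix a nonzero $a\in\mathbb R^2$ with $A_2(a,y)=0$. By Lemma A.4, the vectors $a,y$ form a basis and $A_1(a)\ne0$. Define $\alpha,\zeta,\chi,\tau\in\mathbb R^K$ by
$$\frac{z_i+\tilde z_i}2=\alpha_ia+\zeta_iy,\qquad\frac{z_i-\tilde z_i}2=\chi_ia+\tau_iy.$$

*Step 1: the difference lies along $y$.* Lemma A.5 with $H=\{2\}$ gives $\chi(u)=O(\eta\delta)$ for all $u\in[-1,1]^K$. Hence
$$\|\chi\|=O(\eta\delta),\qquad\|\tau\|\asymp\delta.\tag{10}$$

*Step 2: the midpoint lies along $a$.* Take $H=\{2,3\}$, with the same $u$ in both arguments. The main term in Lemma A.5 is
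$$4A_2(a,a)\alpha(u)\chi(u)+4A_2(y,y)\zeta(u)\tau(u).$$
With (10), this gives $\zeta(u)\tau(u)=O(\eta\delta h)$ for all $u$.

Some $u$ satisfies $|\zeta(u)\tau(u)|\ge\|\zeta\|\|\tau\|/16$. To see this, let $u',u''$ be the sign vectors of $\zeta,\tau$. Use $u'$ if $|\tau(u')|\ge\|\tau\|/2$. Use $u''$ if $|\zeta(u'')|\ge\|\zeta\|/2$. Otherwise use their average. Therefore
$$\|\zeta\|=O(\eta h).\tag{11}$$

*Step 3: both instances nearly have rank one.* Take $H=\{1,2\}$, and subtract the relations for $(u,u'')$ and $(u'',u)$. By Lemma A.4(iii),
$$\det\big(z(u),z(u'')\big)-\det\big(\tilde z(u),\tilde z(u'')\big)=O(\eta\delta h).$$
Expanding in the basis $a,y$ and using (10), we get
$$\alpha(u)\tau(u'')-\tau(u)\alpha(u'')=O(\eta\delta h)\qquad\text{for all }u.$$
Since $\tau(u'')=\|\tau\|$, the scalar $\lambda=\alpha(u'')/\|\tau\|$ satisfies $\|\alpha-\lambda\tau\|=O(\eta h)$. Thus
$$z=\big(\tau_i(\lambda a+y)\big)_i+O(\eta h),\qquad\tilde z=\big(\tau_i(\lambda a-y)\big)_i+O(\eta h),\tag{12}$$
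with errors measured in $\|\cdot\|$. As $|\lambda a\pm y|\asymp1+|\lambda|$, for small $\eta$ we obtain
$$h\asymp\|z\|\asymp(1+|\lambda|)\delta.\tag{13}$$

*Step 4: the vector $u^\circ$ detects $\tau$.* Apply Lemma A.5 with $H=\{2,3\}$ to the pair $z,z^\circ$. Since $1/K\le\delta\lesssim\|z\|$, for all $u$ we have
$$\big|A_2(z(u),z(u))-A_2(z^\circ(u),z^\circ(u))\big|\lesssim\eta\,(\|z\|+\|z^\circ\|)^2.$$
Recall that $A_2$ is positive definite. The signs of one of the two coordinates of $z$ give a vector $u$ with $|z(u)|\ge\|z\|/2$. This choice shows that $\|z^\circ\|\gtrsim\|z\|$.

The choice $u=u^\circ$ then shows that $|z(u^\circ)|\gtrsim\|z^\circ\|\gtrsim h$. Together with (10)–(13), this gives
$$|\tau(u^\circ)|\gtrsim\delta,\qquad|\alpha(u^\circ)|+|\tau(u^\circ)|\gtrsim h.\tag{14}$$

*Step 5: the cubic terms cannot cancel.* Apply Lemma A.5 with $H=\{2,3,4\}$. By (10) and (11),
$$\Gamma(z;u^\circ)-\Gamma(\tilde z;u^\circ)=\tau(u^\circ)\Big[6A_3(y,a,a)\,\alpha(u^\circ)^2+2A_3(y,y,y)\,\tau(u^\circ)^2\Big]+O(\eta\delta h^2).$$
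Both coefficients in the bracket are positive, by Lemma A.4(iv). By (14), the main term has absolute value $\Omega(\delta h^2)$. For small $\eta$ it dominates the error. Since $h\ge\delta$, the lemma follows. □

**Part 3: The regret bound.** Fix $\eta=\eta_0$ small enough for Lemmas A.1, A.3 and A.6. If $K<\max\{2L,1/\eta_0\}$, the estimate $0$ already has error $O(1/K)$. Assume otherwise, and let $z$ be the true instance.

Step 2 of Algorithm 2 uses at most $3\cdot4^K$ statistics, each with values in $[-4,4]$. Hoeffding's inequality gives
$$\mathbb P(z\notin\mathcal C)\le6\cdot4^Ke^{-n\xi^2/32}\le e^{-K}\le1/K.$$
The error is always bounded, so this event contributes $O(1/K)$ to its expectation.

Suppose $z\in\mathcal C$, and put $\delta=\|z-\hat z\|$. Both $d_1(z,\hat z)$ and $d_1(z,z^\circ)$ are at most $2\xi$, and $|z^\circ(u^\circ)|\ge\|z^\circ\|/2$. So either $\delta\le1/K+\sqrt{2\xi/\eta_0}$, or Lemma A.6 applies and gives
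$$\delta^3\lesssim|\Gamma(z;u^\circ)-\Gamma(\hat z;u^\circ)|\le2|\hat\Gamma-\Gamma(z;u^\circ)|.$$

The vector $u^\circ$ depends only on the first half of the samples. The statistic averaged in $\hat\Gamma$ is bounded by $8$. Hence, conditionally on the first half, $\mathbb E|\hat\Gamma-\Gamma(z;u^\circ)|\le8/\sqrt n$. Jensen's inequality now yields
$$\mathbb E\|\hat z-z\|\lesssim(K/n)^{1/4}+n^{-1/6}+1/K.$$
Lemma A.1 converts this into the stated bounds on both regrets. This completes the proof of Theorem III.3. □
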